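\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\R{\mathbb R}
\def\HH{\mathcal H}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Fixed-time stability without strong monotonicity]{Fixed-time stability without strong monotonicity and the optimal settling time for inverse quasi-variational inequality problems}
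\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We construct a projection dynamical system that reaches an exact solution of every solvable monotone inverse quasi-variational inequality problem with Lipschitz data in $\R^n$, within a time independent of the initial state. It requires no strong monotonicity, error bound or uniqueness, and it uses one value of the operator and one projection. The main step is a proof that an inertial flow for monotone operators has trajectories of finite length. We then determine how fast any system can settle if it moves at unit speed and observes the data along its own path. At distance $R$ from the solution set, with condition number $\kappa\in[1,\infty]$, the optimal worst-case settling time is $R\sqrt{\min\{n,1+\log\kappa\}}$ up to absolute constants. In infinite dimension, no system of this kind settles in finite time on all monotone problems.

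\medskip\noindent{\bf [MSC Classification]} 47J20; 49J40; 47H05; 93D40; 90C60}

\section{Introduction}

Let $\HH$ be a real Hilbert space of dimension $n\in\{1,2,\dots,\infty\}$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Given $f:\HH\to\HH$ and $\Phi:\HH\to2^\HH$, the \emph{inverse quasi-variational inequality problem} (IQVIP) asks for $u^*\in\HH$ with
\begin{equation}\label{iqvip}
f(u^*)\in\Phi(u^*)\quad\text{and}\quad\ip{u^*}{y-f(u^*)}\ge0\quad\forall y\in\Phi(u^*).
\end{equation}
We write $S$ for its solution set. A constant $\Phi$ gives the inverse variational inequality, and $\Phi\equiv\{0\}$ gives the equation $f(u)=0$. In road pricing \cite{TV}, $u$ is a vector of tolls and $f(u)$ describes the resulting traffic. There $f(u)$ is observed by imposing $u$, so the motion of $u$ has a real cost.

Finite-time stability \cite{BB} means that an equilibrium is reached exactly. Fixed-time stability \cite{Pol} means, in addition, that the time needed is bounded over all initial states. Both are usually obtained by rescaling an exponentially stable flow, as in \cite{GBGB} for mixed variational inequalities.

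For IQVIPs, Dey and Reich \cite{DR} proved exponential stability of the flow driven by
\begin{equation}\label{res}
T(u)=f(u)-P_{\Phi(u)}(f(u)-\alpha u).
\end{equation}
Tran and Hai \cite{TH} obtained finite-time and fixed-time stability for systems $\dot u=-\psi(u)T(u)$. They assume that $f$ is $L$-Lipschitz and $\beta$-strongly monotone, that $P_{\Phi(u)}$ is $\mu$-Lipschitz in $u$, and that
\begin{equation}\label{old}
\sqrt{L^2+\alpha^2-2\alpha\beta}+\mu<\beta,
\end{equation}
which forces $\mu<\beta$ and $L<\sqrt2\,\beta$. They ask about weaker assumptions and about infinite dimension. Second-order systems have since been studied in \cite{HTV,Nam}. The fixed-time result of \cite{Nam} imposes strong monotonicity and \eqref{old} only at the solution. Recent results for variational inequalities \cite{AGN} and general vector fields \cite{Garg} also rest on quantitative growth or definiteness conditions.

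These works leave two questions open. Is monotonicity alone enough for fixed-time stability? And, since any settling time can be shortened by raising a gain, what is the best settling time at a given speed? We answer both.
\begin{enumerate}[(i)]
\item One explicit autonomous system is globally fixed-time stable for all solvable monotone Lipschitz IQVIPs in $\R^n$, and for all strongly monotone ones in Hilbert space (Theorem \ref{fixed}). The same holds for monotone inclusions. No rescaling of \eqref{res} has this property, even in the plane (Examples \ref{ex1} and \ref{ex2}).
\item At unit speed, the optimal settling time is of order $R\sqrt{\min\{n,1+\log\kappa\}}$ (Theorem \ref{opt}). Rescalings of \eqref{res} can need time $\kappa R$.
\item In infinite dimension, finite-time convergence on all monotone problems is impossible for systems that observe the data along their path (Theorem \ref{imp}).
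\end{enumerate}

All three results concern the length of trajectories. For gradient flows of convex functions in $\R^n$, finite length goes back to Manselli and Pucci \cite{MP}. We use the extension of their argument to $\lambda$-curves \cite{DDD}. Our flow is the Fast OGDA dynamics of Bo\c t, Csetnek and Nguyen \cite{BCN} with an added filter, and our energy is of their type. To our knowledge, finite length of these dynamics is new. We prove it by extracting a $\lambda$-curve from the trajectory at times selected by the energy. The order $\sqrt{\min\{n,\log\kappa\}}$ appears in \cite{GBR} for gradient flow on convex quadratics, whereas (ii) concerns all causal systems on nonlinear monotone problems. The $\sqrt n$ upper bound in (ii) is a reduction to nested convex body chasing, whose optimal ratio was found in \cite{Chase}, improving \cite{BKLLS}. Our lower bounds hide the hypercube adversary of \cite{FL} in a smooth convex function.

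The paper is organized as follows. Section \ref{prelim} introduces the nominal system and its energy. Section \ref{secfin} proves the length estimate and finite-time stability, and Section \ref{secfix} proves fixed-time stability. Section \ref{secopt} determines the optimal settling time. Section \ref{secex} gives examples, and Section \ref{secend} concludes.

\section{Preliminaries}\label{prelim}

The letters $c,C$ denote positive absolute constants, which may change between occurrences.

\subsection{Some notions of convex analysis}
For a nonempty closed convex set $K$, both $P_K$ and $I-P_K$ are nonexpansive, and
\begin{equation}\label{proj}
y=P_K(w)\iff y\in K\ \text{ and }\ \ip{w-y}{z-y}\le0\quad\forall z\in K.
\end{equation}
An operator $A:\HH\to2^\HH$ is \emph{$\delta$-monotone} if $\ip{a-b}{u-v}\ge\delta\|u-v\|^2$ for all $a\in A(u)$ and $b\in A(v)$. The case $\delta=0$ is ordinary monotonicity. With \eqref{iqvip} we associate the possibly empty sets
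\[
\Pi(u)=\argmin_{y\in\Phi(u)}\ip uy,\qquad A(u)=f(u)-\Pi(u).
\]
By \eqref{proj}, for any $\alpha>0$ we have $u\in S\iff0\in A(u)\iff T(u)=0$.

\subsection{Equilibrium points and stability}
Our systems have a state $X$, which contains $u$, and a scalar damping coefficient $\eps$ with $\eps(0)\in(0,1]$. Solutions of \eqref{iqvip} need not be unique, so we use the notions of \cite{BB,Pol} in the following form.

\begin{definition}
A system is \emph{globally finite-time stable} if, for each $\eps(0)$, every equilibrium $X^*$ is Lyapunov stable and every trajectory $X(t)$ is constant, equal to an equilibrium, from a finite \emph{settling time} $t_*$ onward. It is \emph{globally fixed-time stable} if, moreover, $t_*$ is bounded over all $(X(0),\eps(0))$.
\end{definition}

Lower bounds require a wider class of systems.

\begin{definition}\label{feed}
Fix $u_0\in\HH$ and a class of problems. A \emph{feedback} assigns to each problem $\mathcal P=(f,\Phi)$ in the class a locally absolutely continuous path $u_{\mathcal P}:[0,\infty)\to\HH$ starting at $u_0$, subject to one rule: if $\mathcal P$ and $\mathcal P'$ coincide on a neighborhood of $u_{\mathcal P}([0,t])$, then $u_{\mathcal P}=u_{\mathcal P'}$ on $[0,t]$. It has \emph{unit speed} if all its paths are $1$-Lipschitz. Its settling time on $\mathcal P$ is the first time from which $u_{\mathcal P}$ is constant and lies in $S$, and is $\infty$ if there is no such time.
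\end{definition}

This includes every well-posed differential system that evaluates the data, or their derivatives, at $u(t)$. Auxiliary states, unlimited memory and time-varying gains are allowed.

\subsection{A nominal dynamical system for monotone IQVIPs}
We work under the following assumption, with $\Lambda>0$ and $0\le\delta\le\Lambda$.

\medskip
\noindent({\bf B}) The map $f$ is $L$-Lipschitz, the values of $\Phi$ are nonempty, closed and convex, and
\begin{equation}\label{mu}
\|P_{\Phi(u)}(w)-P_{\Phi(v)}(w)\|\le\mu\|u-v\|\quad\forall u,v,w\in\HH,
\end{equation}
where $L+\mu\le\Lambda$. The operator $A$ is $\delta$-monotone, and $S\ne\emptyset$.

\medskip
We put $\kappa=\Lambda/\delta\in[1,\infty]$ and fix $\alpha=2\Lambda$. Our systems use $\Lambda$ but not $\delta$. The next lemma, with $b=0$, shows that ({\bf B}) covers every solvable problem with $\mu\le\beta$, for any $L$. This includes a constant $\Phi$ with a merely monotone $f$.

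\begin{lemma}\label{suff}
\begin{enumerate}[(a)]
\item Assume \eqref{mu}, let $y$ minimize $\ip a\cdot$ over $\Phi(u)$, and put $y_\lambda=P_{\Phi(v)}(y-\lambda a)$ for $\lambda>0$. Then $\|y_\lambda-y\|\le\mu\|u-v\|$, and $\limsup_{\lambda\to\infty}\ip a{y_\lambda-z}\le0$ for all $z\in\Phi(v)$.
\item Let $\Phi(u)=b(u)+\Phi_0(u)$, where $b$ is Lipschitz and $\Phi_0$ satisfies \eqref{mu} with constant $\mu_0$. Then $\Phi$ satisfies \eqref{mu} with constant $\mu_0+\operatorname{Lip}b$. If $f-b$ is $\beta$-monotone, then $A$ is $(\beta-\mu_0)$-monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $y=P_{\Phi(u)}(y-\lambda a)$. By \eqref{proj},
$\lambda\ip a{y_\lambda-z}\le\ip{y_\lambda-y}{z-y_\lambda}$, and the right side is bounded in $\lambda$.

(b) The first claim follows from $P_{b+K}(w)=w-(I-P_K)(w-b)$. The pairs $(f,\Phi)$ and $(f-b,\Phi_0)$ have the same $A$, so we may take $b=0$. Let $y\in\Pi(u)$ and $z\in\Pi(v)$, and apply (a) with $a=u$. Since $\ip v{y_\lambda-z}\ge0$,
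\[
\ip{u-v}{y-z}\le\mu_0\|u-v\|^2+\ip u{y_\lambda-z}.
\]
Let $\lambda\to\infty$ and use the $\beta$-monotonicity of $f$.
\end{proof}

We replace \eqref{res} by the shifted residual
\begin{equation}\label{Q}
Q(u,g)=\frac1\alpha\Big(f(u)-P_{\Phi(u)}\big(f(u)-\alpha(u+g)\big)\Big).
\end{equation}

\begin{lemma}\label{F}
Assume {\rm({\bf B})} and put $\sigma=1/(1+2\kappa)$.
\begin{enumerate}[(a)]
\item $\|Q(u,g)-Q(\tilde u,\tilde g)\|\le\frac12\|u-\tilde u\|+\|(u+g)-(\tilde u+\tilde g)\|$.
\item For each $x$ there is a unique $F(x)$ with $F(x)=Q(x-F(x),F(x))$. The zero set of $F$ is $S$.
\item $\ip{F(x)-F(\tilde x)}{x-\tilde x}\ge\max\{\|F(x)-F(\tilde x)\|^2,\ \sigma\|x-\tilde x\|^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $x=u+g$, the map $\alpha Q$ is $\alpha$-Lipschitz in $x$ for fixed $u$. It also equals $\alpha x+(I-P_{\Phi(u)})(f(u)-\alpha x)$, so it is $\Lambda$-Lipschitz in $u$ for fixed $x$.

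(b) By (a), $g\mapsto Q(x-g,g)$ is a contraction. Its fixed point is $0$ exactly when $T(x)=0$.

(c) Let $u=x-F(x)$ and $y=P_{\Phi(u)}(f(u)-\alpha x)=f(u)-\alpha F(x)$. Then $f(u)-\alpha x-y=-\alpha u$, so $y\in\Pi(u)$ by \eqref{proj}. Thus $\alpha F(x)\in A(x-F(x))$. For $a=F(x)-F(\tilde x)$ and $h=x-\tilde x$, the $\delta$-monotonicity of $A$ gives
\[
\ip ah\ge\|a\|^2+\frac\delta\alpha\|h-a\|^2\ge\frac{\delta}{\alpha+\delta}\|h\|^2.\qedhere
\]
\end{proof}

The map $F$ is used only in proofs. For $X=(u,g,p)\in\HH^3$, define
\begin{equation}\label{G}
G(X,\eps)=\Big(-g-p-16\big(Q(u,g)-g\big),\ \ 16\big(Q(u,g)-g\big),\ \ -2\eps(g+2p)\Big).
\end{equation}
The \emph{nominal system} is
\begin{equation}\label{nom}
X'(\tau)=G(X(\tau),1/\tau),\qquad\tau\ge\tau_0\ge1.
\end{equation}
It has unique global $C^1$ solutions because $G$ is globally Lipschitz in $X$. For $\eps>0$, we have $G(X,\eps)=0$ exactly when $X\in S\times\{0\}\times\{0\}$. These points are the equilibria. We measure the distance from $(v,0,0)$ by
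\[
D_v(X,\eps)=\|u-v\|+\eps^{-1}\big(\|g\|+\|p\|+\|Q(u,g)\|\big).
\]

Along a solution of \eqref{nom}, put
\begin{gather*}
x=u+g,\qquad d=g-F(x),\qquad V=-F(x)-p,\qquad w=x-\tau p/3,\\
W=\tfrac12\big(\|V\|^2+\|p\|^2+\|d\|^2\big),\qquad E_v=\tau^2W+18\|w-v\|^2.
\end{gather*}
Direct substitution gives
\begin{equation}\label{ids}
x'=-g-p=V-d,\qquad p'=\frac2\tau(V-p-d),\qquad w'=-\frac g3.
\end{equation}
The variable $g$ tracks $F(x)$ with error $d$. If $d$ vanished, we would have
$x''+\frac4\tau x'+(F(x))'+\frac2\tau F(x)=0$, which is an instance of the dynamics in \cite{BCN}.

\begin{lemma}\label{energy}
Assume {\rm({\bf B})}. For every $v\in\HH$, along \eqref{nom} we have
\begin{equation}\label{equiv}
cD_v(X,1/\tau)\le\sqrt{E_v}\le CD_v(X,1/\tau),\qquad\|g'\|\le24\|d\|,\qquad\|X'\|\le C\sqrt W.
\end{equation}
Moreover, for almost every $\tau$,
\begin{align}
W'&\le-\|d\|^2,\label{W}\\
E_v'&\le-\tau W-\tau^2\|d\|^2-\tfrac\sigma2\tau^2\|x'\|^2-12\ip{F(x)}{x-v}-12\ip d{w-v}.\label{E}
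\end{align}
\end{lemma}

\begin{proof}
Write $Q=Q(u,g)$. Lemma \ref{F}(a) gives $\|Q-F(x)\|\le\frac12\|d\|$. Hence
\[
\tfrac12\|d\|\le\|Q-g\|\le\tfrac32\|d\|,\qquad\ip d{g'}\le-8\|d\|^2.
\]
Since $V=d-g-p$, the quantities $\sqrt W$ and $\|g\|+\|p\|+\|Q\|$ are comparable. Together with $w-u=g-\tau p/3$ and \eqref{ids}, this proves \eqref{equiv}.

The curve $F(x(\tau))$ is locally Lipschitz, so it has a derivative $\dot F$ almost everywhere. By Lemma \ref{F}(c), $\ip{\dot F}{x'}\ge\frac12\|\dot F\|^2+\frac\sigma2\|x'\|^2$. Using $V+d=x'+2d$, we get
\begin{align*}
W'&=-\ip{\dot F}{x'}-2\ip{\dot F}d+\ip d{g'}-\ip{p'}{V-p}\\
&\le-\tfrac\sigma2\|x'\|^2-6\|d\|^2-\frac2\tau\Big(\|V-p\|^2-\ip d{V-p}\Big).
\end{align*}
The last term, with its sign, is at most $\|d\|^2/(2\tau)$. This proves \eqref{W}. Next,
\[
\big(18\|w-v\|^2\big)'=-12\ip{F(x)}{x-v}-12\ip d{w-v}-4\tau\ip Vp-4\tau\|p\|^2.
\]
Add $(\tau^2W)'=2\tau W+\tau^2W'$ and insert the bound for $W'$. The terms in $\ip Vp$ cancel. Apart from the last three terms of \eqref{E}, what remains is
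\[
-\tau\|V\|^2-5\tau\|p\|^2+(\tau-6\tau^2)\|d\|^2+2\tau\ip d{V-p}.
\]
Since $2\ip d{V-p}\le\frac12\|V\|^2+\|p\|^2+3\|d\|^2$ and $\tau\ge1$, this is at most $-\tau W-\tau^2\|d\|^2$.
\end{proof}

\section{Finite-time stability analysis}\label{secfin}

We begin with a known geometric fact, the rectifiability of $\lambda$-curves \cite{DDD}. We include a proof of the finite version that we need.

\begin{lemma}\label{curve}
Let $\lambda=1/(2n+2)$, and let $x_1,\dots,x_N\in\R^n$ be distinct points such that
\begin{equation}\label{lam}
\|x_j-x_k\|\le\|x_i-x_k\|+\lambda\|x_i-x_j\|\qquad(i<j<k).
\end{equation}
Then $\sum_i\|x_{i+1}-x_i\|\le(Cn)^{(n+1)/2}\diam\{x_1,\dots,x_N\}$.
\end{lemma}

\begin{proof}
Fix $i<N$ and let $e_j=(x_j-x_i)/\|x_j-x_i\|$ for $j>i$. For $i<j<k$,
\[
\|x_k-x_j\|\ge\ip{x_k-x_j}{e_k}=\|x_k-x_i\|-\|x_j-x_i\|\ip{e_j}{e_k},
\]
so $\ip{e_j}{e_k}\ge-\lambda$. By Carath\'eodory's theorem, every point of the convex hull of the $e_j$ has squared norm at least $\frac1{n+1}-\lambda=\lambda$. Normalizing the point of least norm gives a unit vector $\xi$ with $\ip\xi{e_j}\ge\sqrt\lambda$ for all $j>i$. Also, \eqref{lam} and the triangle inequality give $\|x_j-x_i\|\ge\frac14\|x_{i+1}-x_i\|$.

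Fix a $\frac12\sqrt\lambda$-net $Z$ of the unit sphere with $|Z|\le(1+4/\sqrt\lambda)^n$. For $\zeta\in Z$, the sequence $m_i(\zeta)=\min_{j\ge i}\ip\zeta{x_j}$ is nondecreasing, and its total increase is at most the diameter. If $\zeta$ is nearest to $\xi$, then $m_{i+1}(\zeta)-m_i(\zeta)\ge\frac18\sqrt\lambda\,\|x_{i+1}-x_i\|$. Sum over $i$ and $\zeta$.
\end{proof}

The following length estimate is the core of the paper.

\begin{theorem}\label{length}
Assume {\rm({\bf B})}. Let $X$ solve \eqref{nom}, let $u^*\in S$, and put $D=D_{u^*}(X(\tau_0),1/\tau_0)$. Then $D_{u^*}(X(\tau),1/\tau)\le CD$ for all $\tau\ge\tau_0$. If $n<\infty$ or $\kappa<\infty$, then
\begin{equation}\label{Gamma}
\int_{\tau_0}^\infty\|X'(\tau)\|\,d\tau\le\Gamma D,\qquad\Gamma=\min\Big\{(Cn)^{(n+5)/2},\ C\sqrt{1+\log\kappa}\Big\},
\end{equation}
and $X(\tau)\to(\bar u,0,0)$ for some $\bar u\in S$.
\end{theorem}

\begin{proof}
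\emph{Step 1: energy bounds.} Take $v=u^*$ in \eqref{E}. We have $\ip{F(x)}{x-u^*}\ge0$ and
\[
12\|d\|\|w-u^*\|\le\tfrac12\tau^2\|d\|^2+4E_{u^*}/\tau^2.
\]
Gronwall's lemma and \eqref{equiv} give
\begin{equation}\label{bounds}
\sup_\tau E_{u^*}+\int_{\tau_0}^\infty\big(\tau W+\tau^2\|d\|^2+\sigma\tau^2\|x'\|^2\big)\,d\tau\le CD^2.
\end{equation}
This proves the first assertion. It also shows that $\|x-u^*\|\le CD$ and that $g$, $p$ and $Q(u,g)$ tend to zero. Convergence to an equilibrium will therefore follow from \eqref{Gamma}.

\emph{Step 2: the case $\kappa<\infty$.} Since $\|x'\|^2\le4W$, Cauchy--Schwarz and \eqref{bounds} give
\[
\int_{\tau_0}^\infty\|x'\|\,d\tau\le CD\Big(\int_1^\infty\frac{d\tau}{\tau+\sigma\tau^2}\Big)^{1/2}=CD\sqrt{\log(2+2\kappa)}.
\]
In the same way, $\|g'\|\le24\|d\|$ and $\|p'\|\le C\sqrt W/\tau$ have integrals at most $CD$. As $u=x-g$, this proves the second bound in \eqref{Gamma}.

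From now on $n<\infty$. If $W$ vanishes at some time, then $X$ is an equilibrium at that time, hence at all times. So assume $W>0$, and put
\[
\ell=\tau\sqrt W,\qquad s(\tau)=\int_{\tau_0}^\tau rW(r)\,dr,\qquad\eta=\frac1{132(n+1)},\qquad M=\eta^{-4}.
\]
Fix $\bar\tau>\tau_0$. By \eqref{equiv}, it suffices to bound $\int_{\tau_0}^{\bar\tau}\sqrt W\,d\tau=\int ds/\ell$ independently of $\bar\tau$.

\emph{Step 3: selection of times.} Call $\tau$ and $\tilde\tau$ \emph{separated} if
\[
|s(\tau)-s(\tilde\tau)|\ge M\big(\ell(\tau)^2+\ell(\tilde\tau)^2\big).
\]
Choose times in $[\tau_0,\bar\tau]$ one after another. Each new time minimizes $\ell$ over the compact set of times separated from all earlier choices. Since $\min_{[\tau_0,\bar\tau]}\ell>0$, this set becomes empty after finitely many steps. List the chosen times as $\tau_1<\dots<\tau_N$, and write $s_i,\ell_i,x_i$ for the values at $\tau_i$.

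For $\tau\in[\tau_0,\bar\tau]$, let $\tau_i$ be the first time, in order of selection, that is not separated from $\tau$. Then $\tau$ was available when $\tau_i$ was chosen, so $\ell_i\le\ell(\tau)$ and $|s(\tau)-s_i|<2M\ell(\tau)^2$. Thus
\[
\frac1{\ell(\tau)}\le\Big(\frac{2M}{\dist(s(\tau),\{s_1,\dots,s_N\})}\Big)^{1/2}.
\]
Integrating in $s$ over each gap and over the two end intervals, we obtain
\begin{equation}\label{cover}
\int_{\tau_0}^{\bar\tau}\sqrt W\,d\tau\le4\sqrt M\Big(\sqrt{s(\bar\tau)}+\sum_{i<N}\sqrt{s_{i+1}-s_i}\Big).
\end{equation}

\emph{Step 4: the selected points satisfy \eqref{lam}.} Let $1\le i<j\le k\le N$, and put $\Delta=s_j-s_i>0$. Separation gives $\ell_i,\ell_j\le\sqrt{\Delta/M}\le\eta\sqrt\Delta$. We use the energy centered at the later point $v=x_k$. Since $\sqrt{18}\,\|w-x\|\le2\ell$,
\begin{equation}\label{comp}
\sqrt{18}\,\|x-v\|-2\ell\le\sqrt{E_v}\le\sqrt{18}\,\|x-v\|+3\ell,
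\end{equation}
and both $\|x-v\|$ and $\|w-v\|$ are at most $\sqrt{E_v}$. Monotonicity gives $-\ip{F(x)}{x-v}\le\|F(v)\|\|x-v\|$. By \eqref{E}, the function $Y=E_v+s-s_i$ therefore satisfies $Y'\le12(\|F(v)\|+\|d\|)\sqrt Y$ on $[\tau_i,\tau_j]$. Hence
\begin{equation}\label{fejer}
\sqrt{E_v(\tau_j)+\Delta}\le\sqrt{E_v(\tau_i)}+6\tau_j\|F(v)\|+6\int_{\tau_i}^{\tau_j}\|d\|\,d\tau.
\end{equation}

We bound the two error terms. Since $F(x)=-V-p$ and $W$ is nonincreasing,
\[
\tau_j\|F(v)\|\le2\tau_j\sqrt{W(\tau_k)}\le2\ell_j.
\]
By \eqref{W} and integration by parts,
\[
\int_{\tau_i}^{\tau_j}(M+\tau^2)\|d\|^2\,d\tau\le(M+\tau_i^2)W(\tau_i)+2\Delta\le4\Delta.
\]
As $\int_0^\infty(M+\tau^2)^{-1}d\tau=\pi\eta^2/2$, Cauchy--Schwarz gives $\int_{\tau_i}^{\tau_j}\|d\|\,d\tau\le\eta\sqrt{2\pi\Delta}$. Inserting these bounds and \eqref{comp} into \eqref{fejer} yields
\begin{equation}\label{key}
\sqrt{E_{x_k}(\tau_j)+\Delta}\le\sqrt{18}\,\|x_i-x_k\|+31\eta\sqrt\Delta.
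\end{equation}
Take $k=j$ first. Since $31\eta\le\frac12$,
\begin{equation}\label{gap}
\sqrt{s_j-s_i}\le2\sqrt{18}\,\|x_i-x_j\|.
\end{equation}
In particular the points are distinct. For $k>j$, combine \eqref{key}, the lower bound in \eqref{comp}, and \eqref{gap}:
\[
\|x_j-x_k\|\le\|x_i-x_k\|+\frac{33\eta\sqrt\Delta}{\sqrt{18}}\le\|x_i-x_k\|+66\eta\|x_i-x_j\|.
\]
This is \eqref{lam}, because $66\eta=1/(2n+2)$.

\emph{Step 5: conclusion.} By Step 1, both $\sqrt{s(\bar\tau)}$ and the diameter of the points $x_i$ are at most $CD$. Now \eqref{cover}, \eqref{gap} and Lemma \ref{curve} give
\[
\int_{\tau_0}^{\bar\tau}\sqrt W\,d\tau\le Cn^2(Cn)^{(n+1)/2}D.
\]
Letting $\bar\tau\to\infty$ proves the first bound in \eqref{Gamma}.
\end{proof}

We now run the nominal trajectory at a prescribed speed $\nu=\nu(X,\eps)$. Let $\mathcal O$ be the open set where $\eps>0$ and $G(X,\eps)\ne0$. The proposed system is
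\begin{equation}\label{sys}
\dot X=\psi\,G(X,\eps),\qquad\dot\eps=-\psi\,\eps^2,\qquad
\psi=\begin{cases}\nu/\|G(X,\eps)\|&\text{on }\mathcal O,\\0&\text{elsewhere.}\end{cases}
\end{equation}
As with the normalized gradient flow \cite{Cortes}, the right side is discontinuous where the motion stops. Solutions are locally absolutely continuous and satisfy \eqref{sys} almost everywhere.

\begin{theorem}\label{finite}
Assume {\rm({\bf B})}, with $n<\infty$ or $\kappa<\infty$. Let $\nu\ge a_1>0$ be locally Lipschitz on $\{\eps>0\}$. For each $X(0)$ and $\eps(0)\in(0,1]$, system \eqref{sys} has a unique solution. The system is globally finite-time stable, and
\[
t_*\le\frac\Gamma{a_1}D_{u^*}(X(0),\eps(0))\qquad\forall u^*\in S.
\]
In particular, if $X(0)=(u_0,0,0)$ and $\eps(0)=1$, then $t_*\le\frac{5\Gamma}{2a_1}\dist(u_0,S)$.
\end{theorem}

\begin{proof}
On $\mathcal O$ the right side is locally Lipschitz, and $\tau=1/\eps$ satisfies $\dot\tau=\psi$. Solutions in $\mathcal O$ are thus the solutions of \eqref{nom} under the change of time $dt=\|X'\|\,d\tau/\nu$. By uniqueness for \eqref{nom}, they neither enter nor leave an equilibrium at a finite $\tau$. In particular, a solution starting at an equilibrium stays there.

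For any other initial state, Theorem \ref{length} shows that $\tau=\infty$ corresponds to a time $t_*\le\Gamma D/a_1$, at which $(X,\eps)$ reaches $((\bar u,0,0),0)$ with $\bar u\in S$. Since $\eps$ cannot increase, the solution is constant afterwards. Lyapunov stability follows from the first assertion of Theorem \ref{length}, because $Q$ is Lipschitz and $Q(u^*,0)=0$. The last claim uses $\|Q(u_0,0)\|\le\frac32\|u_0-u^*\|$.
\end{proof}

\section{Fixed-time stability analysis}\label{secfix}

To remove the dependence on the initial state, we choose the speed
\begin{equation}\label{speed}
\nu(X,\eps)=a_1+a_2D_0(X,\eps)^2,\qquad a_1,a_2>0,
\end{equation}
where $D_0$ is $D_v$ with $v=0$. It is computed from the current state, and by Theorem \ref{length} it stays bounded along each trajectory.

\begin{theorem}\label{fixed}
Assume {\rm({\bf B})}, with $n<\infty$ or $\kappa<\infty$. Then system \eqref{sys} with speed \eqref{speed} is globally fixed-time stable. From every initial state, $u(t)$ reaches a solution of \eqref{iqvip} by the time
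\[
T_{\max}=\Gamma\Big(\frac{\dist(0,S)}{a_1}+\frac\pi{2\sqrt{a_1a_2}}\Big).
\]
\end{theorem}

\begin{proof}
Theorem \ref{finite} applies. Let $\theta(t)$ be the length of $X$ on $[t,t_*]$, and fix $u^*\in S$. For $t<t_*$, Theorem \ref{length} with $\tau_0=1/\eps(t)$ gives
\[
\theta(t)\le\Gamma D_{u^*}(X(t),\eps(t))\le\Gamma\big(D_0(X(t),\eps(t))+\|u^*\|\big).
\]
Hence $-\dot\theta=\nu\ge a_1+a_2(\theta/\Gamma-\|u^*\|)_+^2$, and
\[
t_*\le\int_0^\infty\frac{d\theta}{a_1+a_2(\theta/\Gamma-\|u^*\|)_+^2}=\Gamma\Big(\frac{\|u^*\|}{a_1}+\frac\pi{2\sqrt{a_1a_2}}\Big).
\]
Take the infimum over $u^*\in S$.
\end{proof}

The theorem extends to monotone inclusions, and so to variational inequalities, mixed variational inequalities and smooth convex--concave saddle point problems.

\begin{corollary}
Let $f$ be monotone and $\Lambda$-Lipschitz on $\R^n$, let $B$ be maximal monotone, and let $S=(f+B)^{-1}(0)\ne\emptyset$. Theorems \ref{length}, \ref{finite} and \ref{fixed} hold, with $\kappa=\infty$, when \eqref{Q} is replaced by
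\[
Q(u,g)=u+g-(I+B/\alpha)^{-1}\big(u+g-f(u)/\alpha\big).
\]
\end{corollary}

\begin{proof}
The proofs use the problem only through Lemma \ref{F}. Parts (a) and (b) hold because the resolvent and its complement are nonexpansive. The fixed point satisfies $\alpha F(x)\in(f+B)(x-F(x))$, which gives (c).
\end{proof}

\section{Optimal settling time}\label{secopt}

Fix $u_0$, $\Lambda$, $\delta$ and $R>0$. Consider all problems that satisfy ({\bf B}) and $\dist(u_0,S)\le R$. Let $\mathcal T(n,\kappa,R)$ be the infimum, over unit-speed feedbacks, of the worst settling time on this class.

We first recall the theorem on nested convex body chasing in the form we use. A convex body is a compact convex set with nonempty interior. The rule can be taken deterministic, since a randomized rule may be replaced by its mean.

\begin{theorem}[\cite{Chase}]\label{chase}
Let $K_0\subset\R^n$ be the closed ball with center $u_0$ and radius $r$. There is a rule which, given convex bodies $K_0\supseteq K_1\supseteq\cdots$ one at a time, selects points $u_k\in K_k$ with $\sum_k\|u_{k+1}-u_k\|\le C\sqrt n\,r$.
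\end{theorem}

\begin{proposition}\label{upper}
For $n<\infty$ there is a unit-speed feedback that settles by time $C\sqrt n\,\dist(u_0,S)$ on every problem satisfying {\rm({\bf B})}.
\end{proposition}

\begin{proof}
We first build a cut by a forward--backward--forward step in the manner of \cite{Tseng}. For $u\notin S$, put $v=u-Q(u,0)\neq u$ and $y=P_{\Phi(u)}(f(u)-\alpha u)$. Then $f(u)-\alpha u-y=-\alpha v$, so $y$ minimizes $\ip v\cdot$ over $\Phi(u)$. By Lemma \ref{suff}(a) with $a=v$, any cluster point of $y_\lambda$ lies in $\Pi(v)$, within $\mu\|u-v\|$ of $y$. Let $z$ be the point of $\Pi(v)$ nearest to $y$, and put $h=f(v)-z\in A(v)$. Then
\[
\|h-\alpha(u-v)\|\le\tfrac\alpha2\|u-v\|,\quad\text{so}\quad\ip h{u-v}\ge\tfrac{\sqrt3}2\|h\|\|u-v\|>0.
\]
Monotonicity gives $\ip h{u^*-v}\le0$ for $u^*\in S$. Hence the half-space
\[
H(u)=\{\xi:\ip h{\xi-(u+v)/2}\le0\}
\]
contains $S$ in its interior, and $\dist(u,H(u))\ge\frac13\|u-v\|$. It is determined by the data at $u$ and $v$.

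Let $R_0=\dist(u_0,S)$ and $r_0=\frac23\|Q(u_0,0)\|\le R_0$. If $r_0=0$, stay at $u_0$. Otherwise run stages with radii $r=r_0,2r_0,4r_0,\dots$, moving along segments at unit speed. Each stage starts at $u_0$, with $K_0$ the ball of radius $r$ around it. At $u_k$, stop if $Q(u_k,0)=0$. If not, visit $v_k=u_k-Q(u_k,0)$ and put $K_{k+1}=K_k\cap H(u_k)$. If this set has empty interior, return to $u_0$ and begin the next stage. Otherwise move to the point $u_{k+1}$ given by Theorem \ref{chase}.

Since $\|u_k-v_k\|\le3\|u_{k+1}-u_k\|$, the route from $u_k$ through $v_k$ to $u_{k+1}$ has length at most $7\|u_{k+1}-u_k\|$. The final visit and return of a stage cost at most $7r$, because $\|Q(u_k,0)\|\le\frac32(r_0+r)\le3r$. Each stage therefore has length at most $C\sqrt n\,r$.

A stage with $r>R_0$ is never abandoned, since a solution is interior to all its sets $K_k$. So the radii used sum to at most $4R_0$. If the last stage has infinitely many steps, then $u_k$ converges and $Q(u_k,0)\to0$. The limit is a solution, it is reached by time $C\sqrt n\,R_0$, and we remain there.
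\end{proof}

For lower bounds we take $\Phi\equiv\{0\}$, so that $A=f$, and translate $u_0$ to $0$. Fix a smooth $\varphi:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac15]$ and to $1$ on $[\frac25,\infty)$. Choose $K$ with $|\varphi'|\le K$ and $|\varphi''|\le K^2$, and put $q=1/(5K+1)$. Let $\xi_*\in(\frac25,\frac12)$ solve $2\xi_*=\cos\xi_*$.

Let $(e_i)$ be an orthonormal family of $N$ vectors, and let $u^\perp$ be the component of $u$ orthogonal to it. We consider two choices of weights: $N<\infty$ with all $c_i>0$ equal, and $N=\infty$ with $c_i=1/i$. For a sequence of signs $\omega=(\omega_i)$, put $\xi_i=\omega_i\ip u{e_i}/c_i$ and
\[
J_\omega(u)=\frac12\sum_{i=1}^Nq^{2i}\Big(\xi_i^2-\sin\xi_i\prod_{j<i}\varphi(\xi_j)\Big)+\frac{q^2}{2c_1^2}\|u^\perp\|^2.
\]

\begin{lemma}\label{hard}
\begin{enumerate}[(a)]
\item $J_\omega$ is smooth, and $\frac14\|h\|_*^2\le\nabla^2J_\omega(u)[h,h]\le\frac74\|h\|_*^2$, where
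\[
\|h\|_*^2=\sum_iq^{2i}c_i^{-2}\ip h{e_i}^2+q^2c_1^{-2}\|h^\perp\|^2.
\]
Its only critical point is $u^*_\omega=\xi_*\sum_i\omega_ic_ie_i$.
\item Fix $\gamma>0$. For every feedback on the problems $(\gamma\nabla J_\omega,\{0\})$ there is $\omega$ whose path either fails to converge weakly to $u^*_\omega$ or has length at least $\frac1{10}\sum_ic_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) When $N=\infty$, each derivative of the $i$th term is bounded on bounded sets by $q^{2i}$ times a polynomial in $i$. So we may differentiate term by term. Put $b_i=|\ip h{e_i}|/c_i$. The second derivative of $\sin\xi_i\prod_{j<i}\varphi(\xi_j)$ in the direction $h$ has absolute value at most $(b_i+K\sum_{j<i}b_j)^2$. Young's convolution inequality gives
\[
\big|\nabla^2J_\omega(u)[h,h]-\|h\|_*^2\big|\le\frac12\Big(1+\frac{Kq}{1-q}\Big)^2\sum_iq^{2i}b_i^2\le\frac{18}{25}\|h\|_*^2.
\]
At $u^*_\omega$ all $\xi_i$ equal $\xi_*$, where $\varphi=1$ and $\varphi'=0$. The gradient vanishes there, and strict convexity gives uniqueness.

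(b) On the open set $O_i=\{u:\xi_i<\frac15\}$, the function $J_\omega$ does not depend on the signs $\omega_j$ with $j>i$. Suppose all paths converge weakly to their solutions. We choose signs $\omega_i$ and times $0=t_0<t_1<\cdots$ with the following property. All sign sequences beginning with $\omega_1,\dots,\omega_i$ produce the same path on $[0,t_i]$, and this path lies in $O_j$ on $[t_{j-1},t_j]$ for each $j\le i$.

Given the choices up to $i-1$, pick $\omega_i$ with $\omega_i\ip{u(t_{i-1})}{e_i}\le0$. Complete the sign sequence arbitrarily. Along its path $\xi_i\to\xi_*$, so there is a first time $t_i>t_{i-1}$ with $\xi_i=\frac1{10}$. Up to time $t_i$ the path lies in $O_1\cup\dots\cup O_i$, where all completions give the same data. By Definition \ref{feed} they give the same path on $[0,t_i]$. This completes the induction. For the resulting $\omega$, the path has length at least $c_i/10$ on each $[t_{i-1},t_i]$.
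\end{proof}

\begin{theorem}\label{opt}
For all $1\le n\le\infty$, $1\le\kappa\le\infty$ and $R>0$,
\[
cR\sqrt{\min\{n,1+\log\kappa\}}\ \le\ \mathcal T(n,\kappa,R)\ \le\ CR\sqrt{\min\{n,1+\log\kappa\}}.
\]
The lower bound already holds for $\Phi\equiv\{0\}$ and gradients of smooth strongly convex functions.
\end{theorem}

\begin{proof}
For $\kappa<\infty$, take \eqref{sys} with $\nu\equiv1$, $X(0)=(u_0,0,0)$ and $\eps(0)=1$. It evaluates the data only at $u(t)$ and has unique solutions, so its $u$-component is a unit-speed feedback. By Theorem \ref{finite} it settles by time $CR\sqrt{1+\log\kappa}$. Proposition \ref{upper} gives the other upper bound.

For the lower bound, let $N\le n$ be a positive integer with $7q^{-2(N-1)}\le\kappa$, and take $c_i=2R/\sqrt N$. By Lemma \ref{hard}(a), the maps $f=\frac{4\Lambda c_1^2}{7q^2}\nabla J_\omega$ are $\Lambda$-Lipschitz and $\delta$-monotone, and $\|u^*_\omega\|\le R$. Lemma \ref{hard}(b) gives $\mathcal T\ge R\sqrt N/5$. If $n=\kappa=\infty$, then $N$ is arbitrary. Otherwise, for $\kappa\ge7$, the largest admissible $N$ is at least $c\min\{n,1+\log\kappa\}$. For $\kappa<7$, the map $f(u)=\Lambda(u-Re_1)$ gives $\mathcal T\ge R$, which suffices.
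\end{proof}

When $n=\kappa=\infty$, a single problem defeats any given feedback, whatever its speed.

\begin{theorem}\label{imp}
Let $n=\infty$. Every feedback on the class {\rm({\bf B})} with $\delta=0$ has infinite settling time on some problem with a unique solution. One can take $\Phi\equiv\{0\}$ and $f$ the gradient of a smooth strictly convex function.
\end{theorem}

\begin{proof}
Take $N=\infty$ and $c_i=1/i$. Since $\sup_iq^{2i}i^2<\infty$, there is $\gamma>0$ for which all $\gamma\nabla J_\omega$ are $\Lambda$-Lipschitz. A locally absolutely continuous path that settles in finite time converges and has finite length. Since $\sum_i1/i=\infty$, Lemma \ref{hard}(b) gives $\omega$ for which this fails.
\end{proof}

\section{Illustrative examples}\label{secex}

The first two examples show why the system itself had to be changed. In both, $\HH=\mathbb C\cong\R^2$ and $\Phi\equiv\{0\}$. The systems of \cite{TH} then read $\dot u=-\psi(u)f(u)$ with $\psi\ge0$.

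\begin{example}\label{ex1}
Let $f(u)=(\delta+\mathrm i)u$, with $\Lambda=\sqrt{1+\delta^2}$. For $\delta>0$, every such system follows a logarithmic spiral of length $\kappa|u_0|$. At unit speed it needs time $\kappa|u_0|$, while \eqref{sys} needs at most $C|u_0|$ for all $\kappa$. For $\delta=0$ the spiral becomes a circle, and the solution is never approached.
\end{example}

\begin{example}\label{ex2}
Rescaling can fail even when $\dot u=-f(u)$ is globally asymptotically stable. Let $r_1=\frac12$ and $r_{k+1}=r_k^3/16$. Put $U(0)=0$ and
\[
U(u)=(1-r_k^2+\mathrm ir_k)u\qquad\text{for }r_k/2\le|u|\le r_k.
\]
The multiplier has modulus at most $1-r_k^2/4$. If $u$ lies in the $k$th annulus and $v$ is $0$ or lies in a smaller one, then
\[
|U(u)-U(v)|\le|u|-r_k^3/8+|v|\le|u|-|v|.
\]
So $U$ is nonexpansive, and Kirszbraun's theorem extends it nonexpansively to $\mathbb C$.

The map $f=I-U$ is monotone and Lipschitz. Its zero set is convex, contains $0$ and misses the annuli, so it is $\{0\}$. Along $\dot u=-f(u)$ we have $\frac d{dt}|u|^2\le-|f(u)|^2$, which gives global asymptotic stability. In the $k$th annulus, however, the speed is at least $1/r_k$ times the radial speed. Each crossing has length at least $\frac12$, so every nonconstant orbit has infinite length. No gain $\psi$ turns it into an absolutely continuous path that reaches $0$ in finite time.
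\end{example}

\begin{example}[Traffic assignment]
Let $v(u)$ be the user equilibrium link flows under tolls $u$, for fixed demands and monotone link costs, and assume that $v$ is Lipschitz. Adding the equilibrium inequalities for two toll vectors shows that $f=-v$ is monotone. The pricing problem is \eqref{iqvip} with $\Phi(u)=-\vartheta u-\Omega$, where $\Omega$ is a box. The choice $\vartheta=1$ is the model of \cite{TH,TV}, and $\vartheta=0$ gives fixed flow limits. Flows are bounded, so $f$ is never strongly monotone and \eqref{old} fails. By Lemma \ref{suff}(b), $A$ is $\vartheta$-monotone. Theorem \ref{fixed} therefore applies to both models whenever they have a solution.
\end{example}

\section{Conclusion}\label{secend}

For solvable IQVIPs with Lipschitz data in a Hilbert space, monotonicity alone suffices for fixed-time stability exactly when the dimension is finite. At unit speed the optimal settling time is of order $R\sqrt{\min\{n,1+\log\kappa\}}$. These bounds measure motion, not the number of evaluations of $f$.

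The explicit system \eqref{sys} attains the optimal dimension-free order $\sqrt{1+\log\kappa}$. For $\kappa=\infty$ our bound for it grows faster than exponentially in $n$, and the order $\sqrt n$ is attained by a feedback that stores all its cuts. It remains open whether a system as simple as \eqref{sys} can settle in time $O(\sqrt n\,R)$.

\end{document}
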